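# The Price of Monotone Policy Improvement in Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a reinforcement learning (RL) agent can explore efficiently while its expected return never decreases, in any environment. Monotone improvement is the design goal of many policy optimization methods, and we show that it has an exponential price. Consider tabular MDPs with $S$ states, $A$ actions, horizon $H$ and $T$ episodes, and let the expected return fall at most $\eta$ below its earlier values. Up to a factor $H$ and logarithms, the minimax regret is
$$\min\Big\{T,\ \sqrt{SA^HT},\ \sqrt{SAT}+SA/\eta\Big\}.$$
Our lower bounds come from a reduction to a testing problem and hold however the agent chooses its first policy. Our upper bounds come from a reduction that turns a no-regret algorithm into a monotone one, including the case $\eta=0$. The same reduction gives exactly monotone algorithms with $\sqrt T$ regret for contextual and linear bandits.

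## 1 Introduction

An agent is *monotone* if, in every environment, the expected return of each episode is at least that of the previous episode. No baseline is supplied. The agent may start from any policy, and it is then held to its own record. For example, the operator of a deployed recommender may want assurance that further learning will not make the service worse. This requirement motivates conservative policy iteration (Kakade & Langford, 2002) and trust region policy optimization (Schulman et al., 2015).

Methods built on policy improvement are known to find near-optimal policies efficiently under coverage assumptions. Optimistic algorithms need no such assumptions (Azar et al., 2017; Zhang et al., 2024), but their returns can drop while they explore. To our knowledge, it has been open whether any algorithm is both monotone and sample efficient in tabular MDPs.

In classification the analogous question has a positive answer, since every learner can be made monotone with little loss of accuracy (Bousquet et al., 2022). An interactive learner faces an extra obstacle. It evaluates a new policy by playing it, and those episodes are themselves part of its learning curve.

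### 1.1 Our Contributions

We determine the price of monotonicity in tabular RL at every tolerance. Returns lie in $[0,1]$, and $v_t$ denotes the expected return of episode $t$. An algorithm is *$\eta$-monotone* if $v_t\ge v_s-\eta$ for all $s\le t\le T$ in every environment.

**Theorem 1.** *Let $S,A,H\ge2$, $T\ge1$ and $\eta\in[0,1]$. With the convention $SA/0=\infty$, set*
$$\Psi=\min\Big\{T,\ \sqrt{SA^HT},\ \sqrt{SAT}+SA/\eta\Big\}.$$
*The minimax regret $R^\star$ of $\eta$-monotone algorithms on tabular MDPs satisfies*
$$\Psi/\ln^7(2S)\ \lesssim\ R^\star\ \lesssim\ \Psi\cdot H\,\mathrm{polylog}(SAHT).$$

**Lower Bounds** (Section 4).

- Exact monotonicity forces regret $\Omega(\min\{T,\sqrt{A^HT}\})$ with only two states. The exponential factor multiplies $\sqrt T$, so it persists for large $T$.
- The lower bounds also cover algorithms that promise improvement only with probability $7/8$.

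**Upper Bounds** (Section 5).

- In any decision problem, an algorithm with regret $C\sqrt T$ can be made $\eta$-monotone with regret $\widetilde O(C\sqrt T+C^2/\eta)$.
- Exact monotonicity is attainable whenever the problem has a *$K$-center* (Definition 1). One can take $K=A$ in contextual bandits, $K=d+1$ in linear bandits and $K=A^H$ in MDPs.

| Setting | No constraint | With the constraint (this work) |
|---|---|---|
| Contextual bandits, $N$ policies, $\eta=0$ | $O(\sqrt{AT\ln N})$ | $O(\sqrt{AT\ln(ANT)})$ |
| Linear bandits, $\eta=0$ | $\widetilde\Theta(d\sqrt T)$ | $\widetilde O(d^{3/2}\sqrt T)$ |
| Tabular MDPs, $\eta=0$ | $\widetilde\Theta(\sqrt{SAT})$ | $\widetilde\Theta(\sqrt{SA^HT})$ |
| Tabular MDPs, any $\eta$ | $\widetilde\Theta(\sqrt{SAT})$ | $\widetilde\Theta(\Psi)$ |

*Table 1: Regret bounds, each capped at $T$. In the MDP rows, $\widetilde\Theta$ also hides a factor of at most $H$.*

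### 1.2 Main Difficulties and Technique Overview

#### 1.2.1 Lower Bounds

The agent chooses its own starting policy, but that policy must give probability at most $A^{1-H}$ to some sequence of $H-1$ actions. We hide a bandit problem behind this sequence. If the hidden problem is slightly unprofitable, the first policy is already almost optimal, and monotonicity prevents the agent from visiting it much more often. The agent is therefore slow to notice when the hidden problem is slightly profitable.

The factor $S$ takes more work. The constraint only binds until the agent *detects* a profit, and detection can be easier than learning. We use moment matching to build instances where the two are about equally hard.

#### 1.2.2 Upper Bounds

We keep a reserve of probability on the starting policy. Once a test shows that this policy is suboptimal, we gradually transfer the reserve to a no-regret algorithm. The steady gain from the transfer pays for the fluctuations of that algorithm, which we smooth by running it on a random clock.

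The difficulty at $\eta=0$ is that the test can be wrong. When all policies have values within $\varepsilon$ of one another, a false alarm can cost order $\varepsilon$, while learning gains only order $\varepsilon^2$. A small false-alarm probability does not cure this as $\varepsilon\to0$. We cancel the first-order term exactly by occasionally running a mirror image of the algorithm. A small deliberate gain then covers the remainder.

### 1.3 Related Work

Improvement guarantees for individual policy updates appear in Kakade & Langford (2002), Pirotta et al. (2013), Schulman et al. (2015) and Papini et al. (2022). Exponential lower bounds are known for particular methods, such as softmax policy gradient (Li et al., 2021). Ours hold for every monotone algorithm.

Viering et al. (2019) posed monotonicity of learning curves as an open problem, and Bousquet et al. (2022) gave a general transformation for classification. Our center for MDPs adapts their use of cyclic label shifts. For multi-armed bandits, improvement in expectation goes back to absolutely expedient automata (Lakshmivarahan & Thathachar, 1973). Monotonicity on average over a known prior is studied by Aridor et al. (2020) and Sellke & Slivkins (2021).

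Conservative exploration constrains the *cumulative* reward relative to a *given* baseline (Wu et al., 2016; Garcelon et al., 2020). Yang et al. (2022) size the use of the baseline from the constant $C$ of a black-box regret bound and obtain an additive cost of order $C^2$ divided by the slack. We size our reserve from $C$ as well. Their constraint allows large drops between episodes.

The closest lower bounds are those of Lattimore (2015), Wu et al. (2016) and Müller et al. (2025). The last shows that constant regret to a strategy with mass $\delta$ on an arm forces regret of order $\sqrt{T/\delta}$. Theorem 4 combines their type of argument with the classical combination lock.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The symbols $\lesssim,\gtrsim$ hide absolute constants, and $\widetilde O$ also hides logarithms.

**Tabular MDPs.** An episode starts from a fixed state and lasts $H$ steps. Transition and reward distributions are unknown and may depend on the step. Rewards are nonnegative, and their sum, the *return*, is at most $1$. Policies may be randomized and history dependent. We write $V^\pi$ for the expected return of $\pi$ and $V^\star$ for the optimal value, which one of the $A^{SH}$ deterministic Markov policies attains.

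**Connection between RL and Bandits.** A contextual bandit is the case $H=1$ with an i.i.d. initial state from an arbitrary set. When a finite policy class $\Pi_0$ is specified, $V^\star$ is the best value in that class. In a linear bandit, an action $x$ from a known compact set $\mathcal X\subset\mathbb R^d$ gives a return in $[0,1]$ with mean $\langle\theta,x\rangle$.

## 3 General Framework for Monotone Exploration

In episode $t\in[T]$ the agent selects a policy $\pi_t$ and receives an observation that includes a return in $[0,1]$. Given $\pi_t$, the observation is independent of the past. Mixtures of policies are policies, and $T$ is known. The learning curve and the regret are
$$v_t=\mathbb E\,V^{\pi_t},\qquad R_T=\sum_{t=1}^T(V^\star-v_t).$$

A *base algorithm with constant $C\ge1$* produces policies $\tilde\pi_1,\tilde\pi_2,\dots$ with $V^{\tilde\pi_k}\le V^\star$ and
$$\sum_{k\le n}\delta_k\le C\sqrt n\quad\text{for all }n\le T,\qquad\text{where }\delta_k=V^\star-\mathbb E\,V^{\tilde\pi_k}.\tag{1}$$
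Given a starting policy $\pi_0$, we call $g(\pi)=V^\pi-V^{\pi_0}$ the *advantage* of $\pi$, and we set $\Delta_0=V^\star-V^{\pi_0}$. Neither $V^{\pi_0}$ nor $\Delta_0$ is known.

### 3.1 Centers and Exposure

**Definition 1.** For an integer $K\ge2$, the policy $\pi_0$ is a *$K$-center* if every policy $\pi$ has a known *reflection* $\pi^-$ such that, in every environment,
$$\tfrac1KV^\pi+\big(1-\tfrac1K\big)V^{\pi^-}=V^{\pi_0}.$$

**Lemma 2.** *With $A$ actions and horizon $H$, the uniformly random policy is an $A^H$-center. Every linear bandit has a $(d+1)$-center.*

A *coin for $\pi$* is a $\{\pm1\}$ variable with mean $g(\pi)$. A center yields a coin in $K$ episodes, each with expected advantage zero. Play $\pi$ at a uniformly random position and $\pi^-$ at the other $K-1$ positions. The return of $\pi$ minus the average of all $K$ returns lies in $[-1,1]$ and has mean $g(\pi)$. Round it randomly to $\pm1$ without bias.

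**Definition 2.** A base algorithm is *$I$-adjustable*, for an interval $I$, if from any internal state and for any *exposure* $c\in I$ it can play one episode and update its state so that:

1. the expected advantage of the episode, given the state, is $c\,g(\tilde\pi)$, where $\tilde\pi$ is its current policy;
2. the law of the next state, given the current one, does not depend on $c$.

We call such an episode and update a *step*. The law of $(\tilde\pi_k)$, and hence (1), does not depend on the exposures. We may also play the episode and discard the update. Throughout, $\beta=1/(2K)$.

**Lemma 3.**

*(a) A base algorithm with constant $C$ yields a $[\frac12,1]$-adjustable one with constant $\sqrt2\,C$.*

*(b) Given a $K$-center, it also yields a $[-\beta,1]$-adjustable one with constant $\sqrt{2K}\,C$.*

*(c) Let $K=A^H$, let $\pi_0$ be uniform, and let $V^\star$ be the best value in a finite class $\Pi_0$ of at least two deterministic policies. There is a $[-\beta,1]$-adjustable base algorithm with constant $4\sqrt{K\ln|\Pi_0|}$.*

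Both lemmas are proved in Appendix A.

## 4 Regret Lower Bound for Monotone Exploration

A *core* is a contextual bandit with $A$ actions, rewards in $[0,1]$ and at most $S-1$ equally likely contexts. Its *value* is the average over contexts of the best mean reward.

**Definition 3.** Distributions $\mathcal P_0,\mathcal P_1$ over cores form an *$(\varepsilon,n)$-hard pair* if:

1. every mean reward is at least $\frac12-64\varepsilon$;
2. the value is at most $\frac12-\varepsilon$ with $\mathcal P_0$-probability at least $0.95$, and at least $\frac12+\varepsilon$ with $\mathcal P_1$-probability at least $0.95$;
3. any test that interacts with the core at most $n$ times has acceptance probabilities under $\mathcal P_0$ and $\mathcal P_1$ that differ by at most $\frac14$.

**Theorem 4 (Reduction to Testing).** *Let $H\ge2$ and $q=A^{1-H}$. Suppose that an $(\varepsilon,n)$-hard pair exists with*
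$$n\ge n^\star:=T\min\big\{\tfrac12,\ 8(64q+\eta/\varepsilon)\big\}.$$
*Consider an algorithm that satisfies one of the following on every tabular MDP:*

- *$v_t\ge v_1-\eta$ for all $t$;*
- *with probability at least $7/8$, $V^{\pi_t}\ge V^{\pi_1}-\eta$ for all $t$.*

*Then $R_T\ge\varepsilon T/8$ on some tabular MDP.*

**Proof Sketch.** Place the core behind a lock that the first policy opens with probability at most $q$. Under $\mathcal P_0$, the first policy loses at most $64q\varepsilon$, so later episodes may lose at most $64q\varepsilon+\eta$. Each opening costs at least $\varepsilon$, which limits the agent to about $n^\star$ openings. It behaves similarly under $\mathcal P_1$, where every episode without an opening costs at least $\varepsilon$. Appendix C has the full proof.

**Example of Lower Bounds.** Appendix B constructs the following pairs.

**Lemma 5.** *There are absolute constants $c,S_0>0$ such that:*

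*(a) for $S\ge2$ and $0<\varepsilon\le\frac14$, an $(\varepsilon,A/(200\varepsilon^2))$-hard pair exists;*

*(b) for $S\ge S_0$ and $0<\varepsilon\le c/\ln^4S$, an $(\varepsilon,cSA/(\varepsilon^2\ln^7S))$-hard pair exists.*

**Corollary 1.** *An algorithm as in Theorem 4 has worst-case regret $\gtrsim\Psi/\ln^7(2S)$. For $S=2$ and $\eta=0$ this is $\Omega(\min\{T,\sqrt{A^HT}\})$.*

## 5 Upper Bounds

We first give an algorithm whose curve is nondecreasing apart from the effects of testing and false alarms. This suffices for $\eta>0$. We then use a center to remove both effects.

### 5.1 The Test-and-Release Algorithm

The random clock speed $U$ has the triangular density $\varphi(u)=(4-16|u-\frac34|)_+$, supported on $[\frac12,1]$.

> **Algorithm 1: Test-and-Release**
>
> **Input:** a policy $\pi_0$; an adjustable base algorithm with constant $C$; a procedure that draws a coin in $K$ episodes; an exposure $c_0$; paddings $\ell_j\ge0$.
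>
> Set $\xi=1/(4KT^5)$ and $B=68C+\sqrt{2K\ln(1/\xi)}$.
>
> For $j=0,1,\dots$, let $n=n_j=K2^j$. Stage $j$ lasts $3n_j+\ell_j$ episodes. If it does not fit in the remaining time, play $\pi_0$ to the end. Otherwise:
>
> 1. **Train.** Run a fresh copy of the base algorithm for $n$ steps at exposure $c_0$. Let $\bar\pi$ be the uniform mixture of its first $n$ policies.
> 2. **Test.** Draw $2^j$ coins for $\bar\pi$. The stage *passes* if their average is at least $2B/\sqrt n$.
> 3. **Warm up.** If the stage passes, draw $U$ and run another fresh copy for $\lceil Un\rceil-1$ steps at exposure $c_0$. In either case, fill this part up to $n$ episodes with $\pi_0$.
>
> The $\ell_j$ padding episodes play $\pi_0$. If $\ell_j>0$, a uniformly random number in $[\ell_j]$ of them precede part 1, and the rest follow part 3.
>
> **Release.** After the first passing stage, index the remaining episodes by $x=n,n+1,\dots$. Play the policy $\tilde\pi_{\lceil Ux\rceil}$ of the warmed-up copy at exposure $\sigma(x)=1-\frac12\sqrt{n/x}$. Keep the update only if $\lceil U(x+1)\rceil>\lceil Ux\rceil$.

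Let $\rho_j(t)$ be the expected advantage in episode $t$ of the release that follows stage $j$. Set $\rho_j(t)=0$ up to the end of that stage. Call stage $j$ *premature* if $\Delta_0<B/\sqrt{n_j}$.

**Lemma 6.** *If stage $j$ is not premature, then $\rho_j$ is nondecreasing. For every $j$, the release that follows stage $j$ has regret at most $((\Delta_0)_+\sqrt{n_j}+8C)\sqrt T$.*

For $\eta>0$, we choose the paddings long enough that testing barely moves the curve.

**Theorem 7.** *Given a base algorithm with constant $C$ and any $\eta\in(0,1]$, there is an $\eta$-monotone algorithm with*
$$R_T\lesssim\sqrt{(C^2+\ln T)\,T}+\frac{C^2+\ln T}{\eta}.$$

For tabular MDPs with returns in $[0,1]$, Zhang et al. (2024) give an algorithm that, for every $n\ge1$, has regret $\sqrt{SAHn}\,\mathrm{polylog}(SAHn/\delta)$ with probability $1-\delta$. Taking $\delta=1/T$ and doubling $n$ gives (1) with $C^2=\widetilde O(SAH)$. Theorem 7 then gives regret $\widetilde O(\sqrt{SAHT}+SAH/\eta)$.

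### 5.2 The Mirrored Test-and-Release Algorithm

Now let $\pi_0$ be a $K$-center, and let the base algorithm be $[-\beta,1]$-adjustable. We use the coins of Section 3.1, with $c_0=0$ and $\ell_j=0$. Every episode of every stage then has expected advantage zero.

Let $p_j^0$ be the probability that stage $j$ would be the first to pass if all coins were fair. The agent can compute this number.

> **Algorithm 2: Mirrored Test-and-Release**
>
> At the start, select one mode with probability proportional to its weight.
>
> - **Main** (weight $1$). Run Algorithm 1.
> - **Mirror $j$** (weight $p_j^0/\beta$, for each stage $j$ that fits). Play $\pi_0$ until part 3 of stage $j$. Continue as if that stage had passed, but release at exposure $-\beta\sigma(x)$.
> - **Tilt** (weight $1/T$). Draw $k$ uniformly from $[T]$. Run the base algorithm for $k-1$ steps at exposure $0$, and draw one coin $Y$ for $\tilde\pi_k$. In each episode $t\ge k+K$, play $\tilde\pi_k$ at exposure $\beta Yt/T$ and discard the update.

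**Theorem 8.** *Algorithm 2 satisfies $v_1\le v_2\le\dots\le v_T$ in every environment, and*
$$R_T\lesssim\big(C+\sqrt{K\ln(KT)}\big)\sqrt T.$$

The proofs are in Appendix D.

For tabular MDPs, Lemma 3(c) with $|\Pi_0|=A^{SH}$ gives regret $O(\sqrt{A^HT(SH\ln A+\ln T)})$. The best of this algorithm, the algorithm of Theorem 7 and a fixed policy attains the upper bound of Theorem 1.

For contextual bandits, Lemma 3(c) with $H=1$ gives the bound in Table 1. For linear bandits, we apply Lemma 3(b) with $K=d+1$ to LinUCB, whose constant is $\widetilde O(d)$ (Lattimore & Szepesvári, 2020, Chapter 19).

## 6 Conclusion

Exact monotone improvement raises the minimax regret of tabular RL from about $\sqrt{SAT}$ to about $\sqrt{SA^HT}$. A tolerance $\eta$ replaces this blow-up by an additive cost of about $SA/\eta$. In contextual and linear bandits, exact monotonicity is compatible with polynomial regret.

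Some gaps remain. Theorem 1 leaves a factor $H$ and logarithms, and the linear bandit bound exceeds the unconstrained rate by $\sqrt d$. Our algorithms use the horizon $T$ and control the expected curve only. Matching guarantees along sample paths are open.

## References

- G. Aridor, Y. Mansour, A. Slivkins, Z. S. Wu. Competing bandits: the perils of exploration under competition. arXiv:2007.10144, 2020.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, U. Stemmer. Monotone learning. *COLT*, 2022.
- S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*, 2012.
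- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- E. Garcelon, M. Ghavamzadeh, A. Lazaric, M. Pirotta. Conservative exploration in reinforcement learning. *AISTATS*, 2020.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- S. Lakshmivarahan, M. Thathachar. Absolutely expedient learning algorithms for stochastic automata. *IEEE Trans. Syst. Man Cybern.*, 1973.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.
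- A. Müller, J. Schneider, S. Skoulakis, L. Viano, V. Cevher. Best of both worlds: regret minimization versus minimax play. *ICML*, 2025.
- M. Papini, M. Pirotta, M. Restelli. Smoothing policies and safe policy gradients. *Machine Learning*, 2022.
- M. Pirotta, M. Restelli, A. Pecorino, D. Calandriello. Safe policy iteration. *ICML*, 2013.
- J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. *ICML*, 2015.
- M. Sellke, A. Slivkins. The price of incentivizing exploration. *EC*, 2021.
- R. Špalek. A dual polynomial for OR. arXiv preprint, 2008.
- T. Viering, A. Mey, M. Loog. Open problem: monotonicity of learning. *COLT*, 2019.
- Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. *ICML*, 2016.
- Y. Yang, T. Wu, H. Zhong, E. Garcelon, M. Pirotta, A. Lazaric, L. Wang, S. S. Du. A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*, 2022.
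- Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

## A Details about Bandits and RL

### A.1 Proof of Lemma 2

Identify the actions with $\mathbb Z_A$. For $u\in\mathbb Z_A^H$, let $\pi^u$ add $u_h$ to the action that $\pi$ proposes at step $h$. If $u$ is uniform, every action of $\pi^u$ is uniform given the history. Since $\pi^u=\pi$ for $u=0$, the mixture of $\pi^u$ over uniform $u\ne0$ is a reflection of $\pi$.

In a linear bandit, let $z$ be the centroid of $\mathrm{conv}\,\mathcal X$ in its affine hull. The Minkowski–Radon theorem states that $x^-=z-(x-z)/d$ lies in $\mathrm{conv}\,\mathcal X$ whenever $x$ does. Each point of $\mathrm{conv}\,\mathcal X$ is the mean of a finite mixture of actions, and $(x+d\,x^-)/(d+1)=z$. Values are linear in the mean action, so a mixture with mean $z$ is a $(d+1)$-center. ∎

### A.2 Proof of Lemma 3

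**Parts (a) and (b).** Fix a rate $\lambda$. In each step, independently with probability $\lambda$, play the current policy of the given algorithm and feed it the observation. Otherwise leave its state unchanged.

Let $N_s$ count the updates in the first $s$ steps, and let $\delta_k$ refer to the given algorithm. The sum in (1) for the slowed algorithm is
$$\sum_{s\le n}\mathbb E\,\delta_{N_{s-1}+1}=\frac1\lambda\,\mathbb E\sum_{k\le N_n}\delta_k\le\frac C\lambda\,\mathbb E\sqrt{N_n}\le C\sqrt{n/\lambda}.$$

For (a), take $\lambda=\frac12$. Play the current policy with total probability $c\ge\lambda$, and play $\pi_0$ otherwise.

For (b), take $\lambda=1/(2K)$. Play the current policy $\pi$ with total probability $p=\frac1K+c(1-\frac1K)\in[\lambda,1]$, and play $\pi^-$ otherwise. Since $g(\pi^-)=-g(\pi)/(K-1)$, the expected advantage is $\frac{pK-1}{K-1}g(\pi)=c\,g(\pi)$.

**Part (c).** We use Exp4 (Auer et al., 2002) with trajectory importance weights (Kearns et al., 1999), and we thin its data.

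Write $\pi\sim\omega$ if every action of the trajectory $\omega$ agrees with $\pi$. For the current fully supported mixture $P$ on $\Pi_0$, let $w(\omega)=K\,P\{\pi:\pi\sim\omega\}$. Let $\mathbb E_0$ denote expectation under $\pi_0$. Relative to the trajectory law of $\pi_0$, the law under $\pi$ has density $K\mathbf 1\{\pi\sim\omega\}$, and the law under $P$ has density $w$.

Retain a trajectory of $P$ with probability $\min\{1,1/w\}$, and retain a trajectory of $\pi_0$ with probability $\min\{1,w\}$. In both cases the retained trajectory has sub-probability density $\min\{1,w\}$.

For $c\ge0$, play $P$ with probability $c$ and $\pi_0$ otherwise. For $c<0$, play $P^-$ with probability $(K-1)|c|\le\frac12$ and $\pi_0$ otherwise, and never retain a trajectory of $P^-$. The expected advantage is $c\,g(P)$. One of $P,\pi_0$ is played with a known probability $u\ge\frac12$. Thinning once more by the factor $1/(2u)$ makes the retained density $\frac12\min\{1,w\}$ for every $c$.

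If a trajectory $\omega$ with return $r$ is retained, set
$$\hat\ell(\pi)=\frac{2K(1-r)\mathbf 1\{\pi\sim\omega\}}{\min\{1,w(\omega)\}}.$$
Otherwise set $\hat\ell=0$. The law of $\hat\ell$ does not depend on $c$. Moreover $\mathbb E\,\hat\ell(\pi)=1-V^\pi$, and
$$\mathbb E\langle P,\hat\ell^{\,2}\rangle\le2K\,\mathbb E_0\max\{1,w\}\le4K.$$

Take $P_k(\pi)\propto\exp(-\alpha_k\sum_{i<k}\hat\ell_i(\pi))$ with $\alpha_k=\sqrt{\ln|\Pi_0|/(4Kk)}$. On nonnegative losses, exponential weights has regret at most
$$\frac{\ln|\Pi_0|}{\alpha_n}+\frac12\sum_{k\le n}\alpha_k\langle P_k,\hat\ell_k^{\,2}\rangle$$
(Bubeck & Cesa-Bianchi, 2012, proof of Theorem 3.1). Its expectation is at most $4\sqrt{Kn\ln|\Pi_0|}$. ∎

## B Lower Bounds for Testing

### B.1 Proof of Lemma 5(a)

Use one context and Bernoulli rewards. Under $\mathcal P_0$ all means are $\frac12-\varepsilon$. Under $\mathcal P_1$ one uniformly random action is raised to $\frac12+\varepsilon$.

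The KL divergence between these two Bernoulli laws is at most $22\varepsilon^2$. The expected numbers of pulls under $\mathcal P_0$ sum to at most $n$. The chain rule, Pinsker's inequality and Jensen's inequality bound the total variation between transcripts by $\sqrt{11n\varepsilon^2/A}\le\frac14$. ∎

### B.2 Proof of Lemma 5(b)

We use two priors with matching moments, as in Cai & Low (2011). The weights are modeled on the dual polynomial of Špalek (2008), and the last step uses bounded indistinguishability (Bogdanov et al., 2016). Set $\kappa=\lceil\log_2(8S)\rceil$ and $L=100\kappa^2$.

**Step 1: two distributions on $\{0,\dots,L\}$.** Let $F(w)$ be the expected maximum load when $w$ balls are thrown independently and uniformly into $A$ bins. Then $F(0)=0$, $F(1)=1$, $F(2)\le\frac32$ and $0\le F(w)\le w$.

For $i\in[\kappa]$ put $x_i=100i^2$, and define
$$P(w)=\prod_{i\le\kappa}(1-w/x_i),\qquad W(w)=w(w-1)(w-2)P(w).$$
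On the roots of $W$ let $\lambda(w)=1/W'(w)$. By Lagrange interpolation, $\sum_w\lambda(w)f(w)=0$ for every polynomial $f$ of degree at most $\kappa+1$.

Since $\sum_i1/x_i\le\pi^2/600$, we have $P(1)\in[0.98,1]$ and $P(2)\in[0.96,1]$. The first three weights are
$$\lambda(0)=\tfrac12,\qquad\lambda(1)=-\frac1{P(1)},\qquad\lambda(2)=\frac1{2P(2)}.$$
For the others,
$$x_i|P'(x_i)|=\prod_{l\ne i}\Big|1-\frac{i^2}{l^2}\Big|=\frac{(\kappa-i)!\,(\kappa+i)!}{2(\kappa!)^2}\ge\frac12,$$
so $|\lambda(x_i)|\le3/x_i^2$. It follows that $2\le\sum_w|\lambda(w)|\le2.1$ and
$$\sum_w\lambda(w)F(w)\le-1+\frac{0.75}{0.96}+0.05<-0.16.$$

Let $\nu_0$ and $\nu_1$ be the normalized positive and negative parts of $\lambda$, and let $F_0,F_1$ be the means of $F$ under them. The two distributions share their first $\kappa+1$ moments, and
$$F_1-F_0\ge\tfrac18,\qquad\mathbb E\,w\le2,\qquad\mathbb E\,w^2\le4\kappa.$$

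**Step 2: the cores.** Use $S-1$ contexts, generated independently. Each context has $L$ tokens, placed on independent uniform actions. Draw $w$ from $\nu_0$ under $\mathcal P_0$ and from $\nu_1$ under $\mathcal P_1$, and declare a uniformly random set of $w$ tokens *active*.

The probability of any activity pattern on $s$ given tokens is a polynomial of degree at most $s$ in $w$. Hence any $\kappa$ activity bits of a context have the same joint law under both priors.

Let $\gamma=128L\varepsilon$. Pulling an action generates $L$ independent signs. Sign $j$ has mean $\gamma$ if token $j$ is active and lies on that action, and it has mean $0$ otherwise. The reward is
$$\tfrac12-16\varepsilon(F_0+F_1)+\frac{\text{sum of the signs}}{4L}.$$
For small $c$, we have $\gamma\le1$ and the reward lies in $[0,1]$. Each active token adds $32\varepsilon$ to the mean of its action. Since $F_0,F_1\le2$, condition 1 of Definition 3 holds.

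By Chebyshev's inequality, the average over contexts of the maximum active load is within $1/32$ of its mean, except with probability $4096\kappa/(S-1)$. This is at most $0.05$ for $S\ge S_0$. Together with $F_1-F_0\ge\frac18$, this gives condition 2.

**Step 3: simulating a test.** Set
$$p=\frac1{600\kappa},\qquad n_0=\Big\lfloor\frac{p^2}{4\gamma^2}\Big\rfloor,\qquad m=\frac{pn_0A}2,\qquad n=\frac{(S-1)m}6.$$
For small $c$ we have $n_0\ge\kappa/p$. Therefore $m\ge\kappa$ and $n\gtrsim SA/(\kappa^7\varepsilon^2)$.

For each context $i$, token $j$ and action $a$, independently draw two tapes of i.i.d. signs, one fair and one with mean $\gamma$. By Pinsker's inequality, they can be coupled so that their first $n_0$ entries differ with probability at most $\gamma\sqrt{n_0}\le p/2$. Let $E_{ij}$ be the set of actions for which they differ. The $s$-th pull of $(i,a)$ uses the $s$-th entry of the appropriate tape for each token.

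A simulator that knows the tapes can answer the test as follows. To *inspect* an action for a token is to check whether the token lies there.

- At the start, it inspects every action in $E_{ij}$ for token $(i,j)$.
- Just before pull $n_0+1$ of $(i,a)$, it inspects $a$ for every token of context $i$.
- It reads the activity bit of a token only when an inspection finds that token.

At each pull, either the two tapes agree or the simulator knows which one applies. So the simulation is exact.

Abort if a context is drawn more than $m$ times, or just before reading bit number $\kappa+1$ of a context. Given all randomness other than the bits, the aborted simulation is a decision tree that reads at most $\kappa$ bits per context. Each leaf therefore has the same probability under both priors. The acceptance probabilities of the test thus differ by at most the probability of aborting.

**Step 4: aborting is unlikely.** The number of draws of a context has mean at most $m/6$. By a Chernoff bound it exceeds $m$ with probability at most $2^{-m}\le2^{-\kappa}$.

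Now condition on everything except the token locations, which are accessed only through inspections. Whatever has happened so far, the $s$-th new action inspected for an unfound token holds it with probability $1/(A-s+1)$. We may therefore generate the process from independent uniform ranks $\tau_{ij}\in[A]$, where token $(i,j)$ is found at its $\tau_{ij}$-th new inspection.

Before an abort, token $(i,j)$ receives at most $|E_{ij}|+m/n_0$ inspections. It can thus be found only if $\tau_{ij}\le|E_{ij}|+pA/2$. Averaging over the tapes, these events are independent, and each has probability at most $p$. More than $\kappa$ of them occur in a given context with probability at most
$$\binom L{\kappa+1}p^{\kappa+1}\le\Big(\frac{eLp}{\kappa+1}\Big)^{\kappa+1}\le2^{-\kappa}.$$
The probability of aborting is at most $2S2^{-\kappa}\le\frac14$, which is condition 3. ∎

## C Detailed Proof for Lower Bounds

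### C.1 Proof of Theorem 4

**The MDP.** Fix a key $u\in[A]^{H-1}$ and a core. Episodes start in state $1$.

- At a step $h<H$ in state $1$, any action other than $u_h$ leads to an absorbing state $0$.
- For $h<H-1$, action $u_h$ keeps the agent in state $1$.
- At step $H-1$, action $u_{H-1}$ in state $1$ *opens the lock* and leads to a uniformly random context of the core.

Rewards are zero before step $H$. At step $H$, state $0$ pays $\frac12$, and the contexts pay according to the core.

Show the algorithm state $1$ and zero rewards throughout the first $H-1$ steps of its first episode. Its actions define a distribution on $[A]^{H-1}$, and the mass at $u$ is the probability that it opens the lock with key $u$ in that episode. Choose a key of mass at most $q$.

Let $o(\pi)$ be the probability that $\pi$ opens this lock, so that $\mathbb E\,o(\pi_1)\le q$. Let $N$ be the number of openings in $T$ episodes. Suppose for contradiction that $R_T<\varepsilon T/8$ for every core.

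**Unprofitable cores.** If the core satisfies condition 1 and has value at most $\frac12-\varepsilon$, then $V^\star=\frac12$ and
$$\tfrac12-64\varepsilon\,o(\pi)\le V^\pi\le\tfrac12-\varepsilon\,o(\pi).\tag{2}$$
The regret assumption gives $\mathbb EN\le T/8$, so $\mathbb P(N>T/2)\le\frac14$.

Put $b=T(64q+\eta/\varepsilon)$. Under the first hypothesis, (2) gives $\mathbb EN\le b$. Under the second, (2) gives $o(\pi_t)\le64\,o(\pi_1)+\eta/\varepsilon$ whenever $V^{\pi_t}\ge V^{\pi_1}-\eta$. The expected number of openings in such episodes is at most $b$, and with probability at least $7/8$ every episode is of this kind.

In both cases, Markov's inequality yields $\mathbb P(N>8b)\le\frac14$. Hence $\mathbb P(N\le n^\star)\ge\frac34$ for each such core. Averaging over $\mathcal P_0$ gives probability at least $0.7$.

**Profitable cores.** A test can decide whether $N\le n^\star$ by simulating the algorithm and stopping at opening number $\lfloor n^\star\rfloor+1$, before the context is drawn. It interacts with the core at most $n$ times. So under $\mathcal P_1$ the event $N\le n^\star$ has probability at least $0.45$. With probability at least $0.4$, this event holds and the core also has value at least $\frac12+\varepsilon$.

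For a core of such value, $R_T\ge\varepsilon\,\mathbb E(T-N)$. Regret is nonnegative for all other cores, and $n^\star\le T/2$. The average regret under $\mathcal P_1$ is therefore at least $0.2\,\varepsilon T$, a contradiction. ∎

### C.2 Proof of Corollary 1

Use Lemma 5(a) for $S<S_0$ and Lemma 5(b) otherwise. This gives $(\varepsilon,D/\varepsilon^2)$-hard pairs for all $\varepsilon\le\varepsilon_0$, where $D\gtrsim SA/\ln^7(2S)$ and $\varepsilon_0\gtrsim1/\ln^4(2S)$. The requirement $D/\varepsilon^2\ge n^\star$ holds for
$$\varepsilon=\min\left\{\varepsilon_0,\ \max\left\{\sqrt{\frac{2D}T},\ \min\Big\{\sqrt{\frac D{1024\,qT}},\ \frac D{16\eta T}\Big\}\right\}\right\}.$$
For nonnegative numbers, $\max\{x,\min\{y,z\}\}\ge\frac12\min\{y,x+z\}$. Theorem 4 now gives
$$R_T\gtrsim\min\big\{\varepsilon_0T,\ \sqrt{DT/q},\ \sqrt{DT}+D/\eta\big\}\gtrsim\Psi/\ln^7(2S).\qquad∎$$

## D Detailed Proof for Upper Bounds

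### D.1 Proof of Lemma 6

For real $x\in[1,T]$ define
$$h(x)=\mathbb E\,\delta_{\lceil Ux\rceil}=\int_0^T\delta_{\lceil y\rceil}\,\frac{\varphi(y/x)}x\,dy.$$
By (1) and concavity of the square root, $\int_0^x\delta_{\lceil y\rceil}\,dy\le C\sqrt x$. The density $\varphi$ is Lipschitz and vanishes beyond $1$. It satisfies $\varphi\le4$ and, almost everywhere, $|\varphi(u)+u\varphi'(u)|\le16$. Since $\delta_k\ge0$, the function $h$ is Lipschitz and
$$0\le h(x)\le4Cx^{-1/2},\qquad|h'(x)|\le16Cx^{-3/2}\quad\text{a.e.}$$

Given $U$, the policies of the fresh copy have their usual law, by adjustability. The expected advantage at index $x$ is therefore $f(x)=\sigma(x)(\Delta_0-h(x))$.

If the stage is not premature, then $\Delta_0\sqrt n\ge68C$. Thus $f(n)\ge0$, and for almost every $x\ge n$,
$$f'(x)\ge x^{-3/2}\Big(\frac{\Delta_0\sqrt n-4C}4-16C\Big)\ge0.$$
This proves the first claim. For the second, sum the inequality
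$$\Delta_0-f(x)=(1-\sigma(x))\Delta_0+\sigma(x)h(x)\le\big(\tfrac12(\Delta_0)_+\sqrt n+4C\big)x^{-1/2}$$
over $n\le x\le T$. ∎

### D.2 Properties of the Tests

Let $P_j$ be the probability that all stages before $j$ fail, and let $p_j$ be the probability that stage $j$ is the first to pass. Put $z_j=(\Delta_0)_+\sqrt{n_j}/B$. Sums involving $P_j$ include the first stage that does not fit.

Let $\psi_j(\mu)$ be the probability that the test of stage $j$ passes when its coins have mean $\mu$. Given the training run, the coins are i.i.d. with mean $G_j=g(\bar\pi)$, where
$$G_j\le\Delta_0,\qquad\mathbb E(\Delta_0-G_j)\le C/\sqrt{n_j}.\tag{3}$$

**Lemma 9.** *(a) For $\mu\in[-1,1]$ with $\mu\le B/\sqrt{n_j}$, we have $\psi_j(\mu)\le\xi$ and $0\le\psi_j'(\mu)\le2^j\xi$.*

*(b) $\sum_jP_jz_j\le23$.*

*Proof.* (a) Write $m=2^j$ and $\mu^\ast=B/\sqrt{n_j}$. If $\mu^\ast>\frac12$, the test never passes. Otherwise, Hoeffding's inequality gives
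$$\psi_j(\mu)\le\psi_j(\mu^\ast)\le e^{-B^2/(2K)}\le\xi.$$

Let $\chi(\mu)$ be the probability that $m-1$ coins sum to at least $2m\mu^\ast-1$. The derivative $\psi_j'(\mu)$ equals $m/2$ times the probability that a given coin is pivotal, so it lies in $[0,\frac m2\chi(\mu)]$. The function $\chi$ is nondecreasing. Conditioning on the last coin gives $\frac12\chi(\mu^\ast)\le\psi_j(\mu^\ast)\le\xi$, which proves the bound.

(b) We may assume $\Delta_0>0$. Suppose $z_j\ge4$. By (3) and Markov's inequality, $G_j\ge3B/\sqrt{n_j}$ except with probability $C/B\le1/68$. By Hoeffding's inequality, the stage then fails with total probability at most $1/68+\xi\le\frac14$.

We have $z_0\le1$ and $z_{j+1}=\sqrt2z_j$. So the first index $j^\ast$ with $z_{j^\ast}\ge4$ has $z_{j^\ast}\le4\sqrt2$, and $P_{j^\ast+i}\le4^{-i}$. Hence
$$\sum_jP_jz_j\le4\sqrt2\Big(\sum_{i\ge0}2^{-i/2}+\sum_{i\ge1}(\sqrt2/4)^i\Big)\le23.\qquad∎$$

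By Lemmas 6 and 9(b), the release contributes regret at most
$$\sum_jp_j(Bz_j+8C)\sqrt T\le24B\sqrt T.\tag{4}$$
We will also use
$$\sum_jP_j(\Delta_0)_+\min\{3n_j,T\}\le\sum_jP_jBz_j\sqrt{3T}\le40B\sqrt T.\tag{5}$$

### D.3 Proof of Theorem 7

If $\eta<1/T$, a fixed policy meets the bound. So assume $\eta\ge1/T$.

Let $\pi_0$ be the first policy of the base algorithm, averaged over its randomness, so that $\Delta_0\ge0$. Apply Lemma 3(a), and let $C$ now denote the resulting constant. Draw a coin in $K=2$ episodes by rounding the difference between a return of $\bar\pi$ and a return of $\pi_0$. Run Algorithm 1 with
$$c_0=1,\qquad\ell_j=\lceil300B\sqrt{n_j}/\eta\rceil.$$

**Monotonicity.** Given that stage $j$ is run, let $b_{j,1},\dots,b_{j,3n_j}$ be the expected advantages of its non-padding episodes. By (1) and (3), each of the three parts contributes at most $n_j\Delta_0+C\sqrt{n_j}$ to $\sum_k|b_{j,k}|$. Thus
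$$\sum_k|b_{j,k}|\le3(n_j\Delta_0+C\sqrt{n_j})\le3B\sqrt{n_j}\,(z_j+1).\tag{6}$$

Write $v_t-V^{\pi_0}=\sum_ip_i\rho_i(t)+e_t$, where $e_t$ is the contribution of runs that have not begun a release. Suppose $t$ lies in stage $j$. Because of the random padding, episode $t$ is the $k$-th non-padding episode with probability at most $1/\ell_j$. By (6) and Lemma 9(b),
$$|e_t|\le P_j\cdot\frac{3B\sqrt{n_j}\,(z_j+1)}{\ell_j}\le\frac{72\,\eta}{300}\le\frac\eta4.$$
After the last stage that fits, $e_t=0$.

By (3) and Lemma 9(a), premature stages have total passing probability at most $T\xi\le\eta/4$, and $|\rho_i|\le1$. All other $\rho_i$ are nondecreasing by Lemma 6. So $(v_t)$ is uniformly within $\eta/2$ of a nondecreasing sequence, and the algorithm is $\eta$-monotone.

**Regret.** The release costs at most (4). Charging $\Delta_0$ to every episode before the release costs at most (5) plus
$$\sum_jP_j\Delta_0\ell_j\le\frac{301B^2}\eta\sum_jP_jz_j\lesssim\frac{B^2}\eta.$$
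What remains is at most $\sum_jP_j\sum_k|b_{j,k}|$, summed over the stages that fit. These have $n_j\le T$, and $n_j$ grows geometrically. By (5) and (6), this sum is $O(B\sqrt T)$. Finally, $B^2\lesssim C^2+\ln T$. ∎

### D.4 Proof of Theorem 8

**Regret.** In the main mode, every episode before the release has expected advantage zero. By (4) and (5), this mode has regret at most $64B\sqrt T$.

Lemma 9(a) gives $p_j^0\le\psi_j(0)\le\xi$, and at most $T$ stages fit. The other modes therefore have total probability at most $T\xi/\beta+1/T\le2/T$. They add at most $2$ to the regret.

**A formula for the curve.** Let $s_k^2=\mathbb E\,g(\tilde\pi_k)^2$, with $s_k\ge0$. In episode $t$, the main mode has expected advantage $\sum_jp_j\rho_j(t)$. Mirror $j$ has expected advantage $-\beta\rho_j(t)$, because exposures do not affect the law of the base algorithm's policies. Since $\mathbb E[Yg(\tilde\pi_k)]=s_k^2$, the tilt mode has expected advantage $\beta tT^{-2}\sum_{k\le t-K}s_k^2$.

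With $Z$ the total weight of the modes, we obtain
$$Z\,(v_t-V^{\pi_0})=\sum_j(p_j-p_j^0)\,\rho_j(t)+\frac{\beta t}{T^3}\sum_{k\le t-K}s_k^2.\tag{7}$$

**Monotonicity.** Fix $t<T$. Let $Q=\max_{k\le t-K}s_k$, with $Q=0$ if $t\le K$. From $t$ to $t+1$, the last term of (7) increases by at least $\beta Q^2/T^3$. We claim that, for each $j$,
$$(p_j-p_j^0)\big(\rho_j(t+1)-\rho_j(t)\big)\ge-2T\xi Q^2.\tag{8}$$

Let $t_j\ge3n_j$ be the last episode of stage $j$. If $t<t_j$, the left side is zero, so assume $t\ge t_j$.

Up to episode $t+1$, the release uses policies of index at most $n_j+t-t_j\le t-K$. The training runs of stages $i\le j$ use indices at most $n_j\le t-K$. Since $\mathbb E|g(\tilde\pi_k)|\le s_k$, it follows that
$$|\rho_j(t+1)-\rho_j(t)|\le2Q,\qquad\mathbb E|G_i|\le Q\quad\text{for all }i\le j.\tag{9}$$

*Case 1: stage $j$ is premature.* Then so is every stage $i\le j$, and both $G_i$ and $0$ lie in the range covered by Lemma 9(a). Put $a_i=\mathbb E\,\psi_i(G_i)$ and $a_i^0=\psi_i(0)$. Lemma 9(a) and (9) give $|a_i-a_i^0|\le2^i\xi Q$.

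Stages use fresh randomness, so $p_j=a_j\prod_{i<j}(1-a_i)$, and $p_j^0$ is the same expression in the $a_i^0$. All factors lie in $[0,1]$, which implies
$$|p_j-p_j^0|\le\sum_{i\le j}|a_i-a_i^0|\le T\xi Q.$$
Together with (9), this proves (8).

*Case 2: stage $j$ is not premature.* By Lemma 6, the increment of $\rho_j$ is nonnegative. The left side of (8) is thus at least $-2p_j^0Q\ge-2\xi Q$. By (3) and (9),
$$Q\ge\mathbb E\,G_j\ge\frac{B-C}{\sqrt{n_j}}\ge\frac1T,$$
and (8) follows.

Summing (8) over at most $T$ stages and using $\xi=\beta/(2T^5)$, we conclude that
$$Z\,(v_{t+1}-v_t)\ge\Big(\frac\beta{T^3}-2T^2\xi\Big)Q^2=0.\qquad∎$$
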